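# Selecting Latent Structures in Restricted Latent Class Models: BIC Can Need Doubly Exponentially Many Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Shang (2018) showed that the $Q$-matrix of a restricted latent class model can be selected consistently by BIC, or by any information criterion whose penalty diverges more slowly than the sample size. We study how large the penalty must be when there are $K$ attributes. We construct populations in which one pattern of three attributes is absent or sufficiently rare, and the remaining attributes are independent of these three and measured by separate items. In large samples, one false entry of the $Q$-matrix, carrying one parameter, can then raise the log-likelihood by an amount of order $2^K$. For tests with single-attribute items and slipping and guessing probabilities 0.2, BIC can need $\exp(c2^K)$ subjects to succeed uniformly over these populations, although $O(\log K)$ subjects suffice for another method. We also prove an upper bound for DINA tests with two identity submatrices, a third item per attribute and stated margin conditions. In our examples it shows that the order $2^K$ is sharp up to a polynomial factor in $K$.

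**Keywords:** Cognitive diagnosis; $Q$-matrix; information criterion; boundary parameter; lower bound.

## 1 Introduction

**Selection of the latent structure.** A cognitive diagnosis model explains $J$ binary responses by $K$ binary attributes, and its $Q$-matrix records which attributes each item requires. Xu and Shang (2018) gave conditions under which this matrix is identifiable and estimated it by penalized marginal likelihood, leaving the $2^K$ class proportions unrestricted. BIC has two roles in their method. It makes the final choice among candidate models, and it decides whether to accept a correction to a provisional matrix. The justification is their Proposition 3: for a fixed model, any penalty $c_N$ per parameter with $c_N\to\infty$ and $c_N=o(N)$ is consistent as the sample size $N$ grows.

**Sample size issues and related literature.** Later work weakened the identifiability conditions (Gu and Xu, 2021; Gu, 2025; Lin and Xu, 2026). For growing $K$, Gu and Xu (2019) selected the nonempty classes by penalizing the proportions, and Gu and Xu (2023) proved consistency of a joint likelihood estimator for long tests. These results do not say how large $c_N$ must be.

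One would expect a small penalty to suffice. All candidate matrices share the same class proportions, so these should cancel from a comparison, and a false coefficient should be worth about one degree of freedom. Known corrections to BIC account for the number of candidate coefficients (Chen and Chen, 2008; Fan and Tang, 2013; for latent class models, Xu et al., 2026). They involve only the logarithm of that number, which is of order $K+\log J$ here.

Some proportions, however, may be zero or nearly zero, as happens when skills have prerequisites (Templin and Bradshaw, 2014). Likelihood ratios are then governed by projections onto cones (Chernoff, 1954), even if only nuisance parameters lie on the boundary (Self and Liang, 1987). Chen, Moustaki and Zhang (2020) discuss such irregularities in latent variable models, and Ma and Xu (2021) study them in tests of attribute hierarchies. These are the closest earlier works. They treat a fixed dimension, and we know of no earlier bound showing that the effect on one item parameter grows exponentially with $K$.

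**Main contributions.** Our first result is a lower bound. We attach a fixed block of three attributes and nine items to an essentially arbitrary test, and let one pattern of these attributes have probability $\eta$. When $N$ is large and $N\eta^2$ is small compared with $D$, one false coefficient raises the log-likelihood by at least a constant times $D$. Here $D$ measures how many classes the rest of the test can distinguish, and it can be of order $2^K$. The same gain occurs in bootstrap resamples.

Our second result is an upper bound. For DINA tests satisfying the conditions of Section 2 with fixed margins, a penalty of order $J^22^K$ succeeds once $N$ is exponential in $J$. For the longer tests of Section 5, the two results determine the sample size that BIC needs uniformly over small $\eta>0$:
$$\log\log N_{\rm BIC}=K\log 2+O(\log K).$$
This is far beyond the cost of estimating $2^K$ proportions, since the same likelihood succeeds on those tests with $\exp\{O(K\log K)\}$ subjects under a larger penalty. The doubly exponential range requires $\eta$ to be zero or doubly exponentially small. For larger $\eta$, our lower bound extends to $N$ of order $D/\eta^2$.

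Section 2 sets out the model. Sections 3 and 4 state the two bounds, Section 5 applies them to BIC, and Section 6 discusses their scope. The theorems are proved in the Appendix.

## 2 $Q$-restricted latent class models

Each of $N$ independent subjects has a profile $\alpha\in\{0,1\}^K$, drawn with probability $p_\alpha$. Given $\alpha$, the responses $R_1,\dots,R_J$ are independent with success probabilities $\theta_{j,\alpha}\in(0,1)$. Let $q_j$ be row $j$ of $Q$, and let $e_k$ be the $k$th standard basis vector. We assume that $\theta_{j,\alpha}$ depends only on the attributes in $q_j$, and impose the constraint of Xu and Shang:
$$\theta_{j,\mathbf 1}>\theta_{j,\alpha}\ge\theta_{j,\mathbf 0}\qquad\text{whenever }\alpha\not\succeq q_j. \tag{1}$$
In log-linear form,
$$\operatorname{logit}\theta_{j,\alpha}=\sum_{T\subseteq q_j}\beta_{j,T}\prod_{k\in T}\alpha_k .$$
Let $M(\Theta)$ count the nonzero coefficients other than intercepts. An item follows the DINA model when it has exactly one such coefficient.

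A *fit under* $\bar Q$ is a pair $(\bar\Theta,\bar p)$ obeying these restrictions for the $J\times K$ matrix $\bar Q$. We allow zero proportions, which does not change any likelihood supremum. Write $\bar P$ for the response distribution of a fit and $\ell(\bar P)$ for its log-likelihood. Define
$$\mathcal L(\bar Q)=\sup\ell(\bar P),\qquad \mathrm{IC}(\bar Q)=\inf\{-2\ell(\bar P)+c_NM(\bar\Theta)\}, \tag{2}$$
with both extrema over fits under $\bar Q$. Let $\hat Q$ be any minimizer of IC. This is estimator (6) of Xu and Shang under constraint (1), and $c_N=\log N$ gives BIC. Equality up to a column permutation is written $\hat Q\sim Q$.

Let $K\ge4$. Call a profile *exceptional* if $(\alpha_1,\alpha_2,\alpha_3)=(0,0,1)$, and *ordinary* otherwise. We use the following conditions on the true model, for some $\delta\in(0,1/3]$.

- **A1** The matrix $Q$ has no zero row and contains two identity submatrices, whose items are called *anchors*. Every attribute is required by at least one further item.
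- **A2** All $\theta_{j,\alpha}$ lie in $[\delta,1-\delta]$, and $\theta_{j,\mathbf 1}-\theta_{j,\alpha}\ge\delta$ whenever $\alpha\not\succeq q_j$.
- **A3** Every ordinary profile has probability at least $\delta^J$.

Condition A1 is the design recommended in Remark 2 of Xu and Shang.

## 3 Lower bound results

The tests in this section have two parts.

The *core* consists of attributes 1, 2 and 3, each measured by three single-attribute items. Fix any parameters for these nine items that satisfy (1). Define a distribution $\pi$ on core patterns as follows:

- With probability $1-\omega$, $\alpha_3=0$ and $(\alpha_1,\alpha_2)$ is uniform on its four values.
- With probability $\omega$, $\alpha_3=1$ and $(\alpha_1,\alpha_2)$ is uniform on its three nonzero values.

Thus attribute 3 is an advanced skill that presupposes at least one of two basic skills. In the population, the core pattern is $(0,0,1)$ with probability $\eta\in[0,1/2]$ and is otherwise drawn from $\pi$.

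The *remainder* is any test on the other $K-3$ attributes, with any item models. Its profile $z$ has any distribution $\mu$ and is independent of the core pattern. Let $g_z$ be the distribution of its responses given $z$, and let $G=\sum_z\mu_zg_z$. Put
$$\|g_z\|^2=\sum_r\frac{g_z(r)^2}{G(r)},\qquad D=\Big(\sum_z\mu_z\|g_z\|\Big)^2. \tag{3}$$
Let $I$ be the mutual information between $z$ and these responses. Jensen's inequality and the bound $\|g_z\|^2\le1/\mu_z$ give
$$e^I\le D\le2^{K-3}.$$

Finally, let $j^*$ be the non-anchor item of attribute 1. The matrix $Q^+$ is obtained from $Q$ by one false entry, which makes $j^*$ require attribute 3 as well.

**Theorem 1.** *Fix the core item parameters. For every sufficiently small $\omega>0$ there are constants $c,C>0$, depending only on these parameters and $\omega$, with the following property. Suppose that the test and population above satisfy A1–A3, and that*
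$$N\ge\delta^{-CJ},\qquad N\eta^2\le cD .$$
*Then the following statements hold together with probability at least $1-C/D$.*

*(a) $2\{\mathcal L(Q^+)-\mathcal L(Q)\}\ge cD$. This remains true if the only new coefficient allowed under $Q^+$ is a positive interaction $\beta_{j^*,\{1,3\}}$.*

*(b) For every penalty $0\le c_N<cD$, we have $\mathrm{IC}(Q^+)<\mathrm{IC}(Q)$, and hence $\hat Q\not\sim Q$.*

*The same holds for a bootstrap resample of size $N$, with probability taken over both the sample and the resample.*

**Remark 1.** The mechanism is an accumulation of one-sided errors. The exceptional classes have almost no mass, and their estimated proportions cannot be negative. Where the data would favor a negative value, the fit leaves a residual. These residuals all have the same sign. Raising the success probability of item $j^*$ for subjects with attributes 1 and 3 makes them look less like the exceptional classes, so one coefficient reduces all the residuals at once. Accumulation of bias over nuisance parameters goes back to Neyman and Scott (1948). Here it is caused by the boundary, and persists when there are many observations per parameter.

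**Remark 2.** A saturated item has two more parameters under $Q^+$ than under $Q$. If $2\log N<cD$, part (a) therefore shows that the true matrix is not even a local optimum of the BIC used in the stepwise search of Xu and Shang. Their Remark 7 proposes resampling to control false detections, but this comparison also goes the wrong way in an expected fraction at least $1-C/D$ of resamples.

## 4 Upper bound results

The next theorem gives a penalty that is large enough. It does not assume a division into core and remainder, and it places no condition on the exceptional proportions.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that A1–A3 hold and every item follows the DINA model. If*
$$CJ^22^K\log(1/\delta)\le c_N\le\delta^{CJ}N,$$
*then $\Pr(\hat Q\sim Q)\ge1-2\delta^J$.*

**Remark 3.** The DINA assumption concerns only the true model. The estimator searches over all $J\times K$ matrices and all log-linear item models satisfying (1).

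## 5 The sample size needed by BIC

We now use the item quality from the simulations of Xu and Shang.

**Example 1.** Let every item measure one attribute, with success probabilities 0.2 and 0.8. Fix $\omega\le1/4$ small enough for Theorem 1. Let the remainder attributes be independent and uniform, with $m\ge3$ items each. For large $K$, A1–A3 hold with $\delta=0.2$.

For every $\eta>0$, all proportions are positive and conditions C1–C3 of Xu and Shang hold. Indeed, the three identity submatrices give C1 and C2. Lemma 1 below shows that the parametrization has an injective derivative, which gives the nonsingular information required by C3.

Let $u_0,u_1$ be the two conditional distributions of the $m$ responses for one remainder attribute. By symmetry, $D=\kappa_m^{K-3}$, where
$$\kappa_m=2-\sum_r\frac{2u_0(r)u_1(r)}{u_0(r)+u_1(r)}\ \ge\ 2-\sum_r\sqrt{u_0(r)u_1(r)}=2-0.8^m .$$
In particular,
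$$\kappa_3=2-12(0.16)^2-4(0.16)^3/0.52>1.66 .$$
For $m=\lceil5\log K\rceil$ we have $\kappa_m\ge2-1/K$, so $D\ge2^{K-4}$.

The matrix in this example is easy to learn. At $\eta=0$, every attribute has variance at least $\omega(1-\omega)$, and two different attributes have covariance at most $\omega(1-\omega)/6$. Hence two items measure the same attribute exactly when their covariance exceeds $0.18\,\omega(1-\omega)$. This holds with a fixed margin for all $\eta\le\eta_0$, where $\eta_0\in(0,1/2]$ depends only on $\omega$. By Hoeffding's inequality, thresholding sample covariances recovers $Q$ with high probability from $O(\log J)$ subjects.

Let $N_{\rm BIC}$ be the least $n$ such that BIC recovers $Q$ with probability at least $1/2$ for all $N\ge n$ and all $\eta\in(0,\eta_0]$.

**Corollary 1.** *In Example 1 there are constants $c,C>0$ such that, for all large $K$,*
$$c\,(1.66)^K\le\log N_{\rm BIC}\le CK^22^K\qquad\text{if }m=3,$$
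$$c\,2^K\le\log N_{\rm BIC}\le C(K\log K)^22^K\qquad\text{if }m=\lceil5\log K\rceil .$$
*The same bounds hold if $N_{\rm BIC}$ is defined using only the population with $\eta=0$.*

**Remark 4.** The extended BIC of Chen and Chen (2008) charges at most $\log N+O(K)$ for one more coefficient in these tests. By Theorem 1(a), it too prefers the false entry over a doubly exponential range of sample sizes.

## 6 Discussion

The condition $c_N\to\infty$ cannot be made uniform over rare classes by taking $c_N$ to be $\log N$ plus any polynomial in $K$, unless $N$ is doubly exponential in $K$. For the longer tests in Example 1, the required penalty is $2^K$ up to polynomial factors. Uniform control of false entries under criterion (2) can therefore require charging one item coefficient about as much as there are latent classes.

Our results concern the criterion and exact likelihood suprema. The algorithms of Xu and Shang apply the criterion to proposals from a tuning grid or an EM step. We show that the criterion prefers the false model when offered it, and do not analyze which proposals those algorithms generate. The constants are not explicit, so we make no claim about a particular small data set.

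Two questions remain open. For $m=3$, the base in Corollary 1 is determined only to lie between $\kappa_3$ and 2. It would also be useful to know whether first removing the nearly empty classes, in the manner of Gu and Xu (2019), restores a small penalty uniformly in $\eta$.

## Appendix

### A.1 Notation and preliminary lemmas

Put $\Lambda=\delta^{-J}$. Every response pattern has probability at least $1/\Lambda$. Since $J>2K$ and $\delta\le1/3$, both $2^J$ and $J4^K$ are at most $\Lambda$.

We write $O^*(x)$ for a quantity of size at most $\Lambda^Cx$. Constants may change from line to line. They are absolute in Sections A.1 and A.4, and depend only on the core item parameters and $\omega$ elsewhere. The exponent in the assumption $N\ge\Lambda^C$ is chosen last, so each $O^*(N^{-1/2})$ term can be made smaller than any prescribed power of $1/\Lambda$.

For a positive probability vector $P$, use the inner product
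$$\langle x,y\rangle=\sum_rx(r)y(r)/P(r)$$
and its norm $\|\cdot\|$. Note that $\langle x,P\rangle$ is the sum of the entries of $x$.

For an anchor $x$ of attribute $k$, with success probabilities $\theta_{x0}<\theta_{x1}$, set
$$\psi_x^1=\frac{R_x-\theta_{x0}}{\theta_{x1}-\theta_{x0}},\qquad\psi_x^0=1-\psi_x^1 .$$
Given one anchor $x_k$ for each attribute, let $\Psi_\alpha=\prod_k\psi_{x_k}^{\alpha_k}$. Its conditional mean is the indicator of profile $\alpha$. Hence, for any item $j$ outside the chosen anchors,
$$E\Psi_\alpha=p_\alpha,\qquad E(R_j\Psi_\alpha)=p_\alpha\theta_{j,\alpha}. \tag{4}$$
This is a form of the marginal probability technique of Xu (2017).

**Lemma 1.** *Let a model satisfying A1–A3 have response distribution $P$. Consider a fit under a matrix with the same $2K$ anchor rows, and put $\epsilon=\|\bar P-P\|_1$. Then $\bar p_\alpha-p_\alpha=O^*(\epsilon)$ for every $\alpha$, and $\bar\theta_{j,\alpha}-\theta_{j,\alpha}=O^*(\epsilon)$ for every $j$ and every ordinary $\alpha$.*

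*Proof.* We may assume that $\epsilon$ is below a large fixed power of $1/\Lambda$. Let $X,Y$ be the responses to the anchors of attribute $k$, and let $j$ be a further item requiring $k$. Define
$$W=(R_j-\theta_{j,q_j-e_k})\prod_{l\in q_j,\ l\ne k}\psi^1_{x_l}.$$
Then $|W|\le\Lambda$. Under the true model,
$$E(W\mid\alpha)=(\theta_{j,q_j}-\theta_{j,q_j-e_k})\,1\{\alpha\succeq q_j\}.$$

Under both models, $X,Y,W$ are independent given $\alpha_k$. We use the classical moment solution for two classes (Lazarsfeld and Henry, 1968). Let $s=\Pr(\alpha_k=1)$, and let $d_X,d_Y,d_W$ be the differences of conditional means. The covariances have the form $c_{XY}=s(1-s)d_Xd_Y$. The third mixed central moment is $c_{XYW}=s(1-s)(1-2s)d_Xd_Yd_W$. Since $d_X>0$, putting $t=c_{XYW}/c_{YW}$ gives
$$d_X=\big(t^2+4c_{XY}c_{XW}/c_{YW}\big)^{1/2},$$
and the two conditional means of $X$ are $EX+(t\pm d_X)/2$.

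Under the true model, $d_X\ge\delta$ and $c_{YW}\ge\delta^2\Lambda^{-3}$. The moments under the two models differ by $O^*(\epsilon)$, so the anchor parameters do too.

Now apply (4) in each model with its own anchor parameters, choosing anchors other than the item in question. Both $p_\alpha$ and $p_\alpha\theta_{j,\alpha}$ change by $O^*(\epsilon)$. For ordinary $\alpha$, divide by $p_\alpha\ge1/\Lambda$. ∎

**Lemma 2.** *Let $P\ge1/\Lambda$ entrywise, and let $P_N$ be the empirical distribution. Put $\xi=\sqrt N(P_N-P)$ and $h=\sqrt N(\bar P-P)$. Then*
$$2\{\ell(\bar P)-\ell(P)\}\le3\|\xi\|^2-\tfrac12N\|\bar P-P\|_1^2. \tag{5}$$
*If $\xi$ and $h$ are $O^*(1)$, then*
$$2\{\ell(\bar P)-\ell(P)\}=\|\xi\|^2-\|\xi-h\|^2+O^*(N^{-1/2}). \tag{6}$$

*Proof.* The left side equals $2N\{\mathrm{KL}(P_N\|P)-\mathrm{KL}(P_N\|\bar P)\}$. The chi-square bound and Pinsker's inequality bound this by $2\|\xi\|^2-N\|P_N-\bar P\|_1^2$. The triangle inequality and $N\|P_N-P\|_1^2\le\|\xi\|^2$ give (5).

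For (6), put $x=h/(\sqrt NP)$ entrywise, so that $x=O^*(N^{-1/2})$. Expand
$$2N\sum_r\{P(r)+\xi(r)/\sqrt N\}\log\{1+x(r)\}$$
to second order, using $\sum_rh(r)=0$. ∎

### A.2 Geometry of the core

Let $f_a$ be the distribution of the nine core responses given pattern $a$. Write $*$ for the pattern $(0,0,1)$, so $\pi_*=0$. Put $F=\sum_a\pi_af_a$, and use the inner product with weights $1/F$. Define:

- $A$, the span of the seven vectors $f_a$ with $a\ne*$;
- $V$, the span of the derivatives of $F$ in its 18 item parameters;
- $L=A+V$ and $L^*=L+\mathbb Rf_*$;
- $v$, the derivative of $F$ at $\gamma=0$ when $\gamma\alpha_1\alpha_3$ is added to the success probability of item $j^*$.

**Lemma 3.** *For all sufficiently small $\omega>0$, the 26 vectors spanning $L^*$ are linearly independent, and*
$$v=l-bf_*+v',\qquad l\in L,\quad v'\perp L^*,\quad b>0. \tag{7}$$

*Proof.* Let $u_{k0},u_{k1}$ be the conditional distributions of the three responses for core attribute $k$, and let $\bar u_k$ be their average.

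These two vectors and their six parameter derivatives form a basis of $\mathbb R^8$. To see this, use as a basis for each item its two conditional Bernoulli distributions, labeled 0 and 1. In the resulting tensor basis, $u_{k0}$ and $u_{k1}$ are $[000]$ and $[111]$. The derivatives are nonzero multiples of $[100]-[000]$, $[111]-[011]$, and their coordinate permutations.

Divide by $\omega$ both $v$ and the three derivatives of $F$ in the parameters of $u_{31}$. All the vectors then extend continuously to $\omega=0$. In the tensor product of the three bases of $\mathbb R^8$ just described, the 26 spanning vectors have disjoint nonempty supports, also at $\omega=0$. They are therefore independent, and the coefficients of orthogonal projection onto them are continuous in $\omega$. It suffices to prove (7) for the rescaled vectors at $\omega=0$.

There $F=\bar u_1\otimes\bar u_2\otimes u_{30}$, so the inner product factorizes. The rescaled $v$ is $\frac23\,y\otimes\bar u_2\otimes u_{31}$, where $y$ is the derivative of $u_{11}$ in the parameter of item $j^*$. Both $y$ and $u_{11}-u_{10}$ are orthogonal to $\bar u_1$. Hence
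$$y=b'(u_{11}-u_{10})+y',\qquad y'\perp u_{10},u_{11},$$
where $b'$ has the sign of $\sum_ry(r)\{u_{11}(r)-u_{10}(r)\}/\bar u_1(r)$.

The function $(u_{11}-u_{10})/\bar u_1$ is strictly increasing in each response, and this sum is an average of its increments in response $j^*$. Thus $b'>0$. With $\Delta=u_{31}-u_{30}$,
$$y\otimes\bar u_2\otimes u_{31}=y\otimes\bar u_2\otimes u_{30}+b'(u_{11}-u_{10})\otimes\bar u_2\otimes\Delta+y'\otimes\bar u_2\otimes\Delta .$$

The first term lies in $V$. The second is a combination of the $f_a$ in which $f_*$ has coefficient $-b'/2$.

The third term is orthogonal to $L^*$. The derivative vectors for attribute 1 have last factor $u_{30}$, which is orthogonal to $\Delta$. Every other spanning vector is a combination of tensors with first factor $u_{10}$ or $u_{11}$, and these are orthogonal to $y'$. ∎

### A.3 Proof of Theorem 1

Fix $\omega$ as in Lemma 3. Throughout this proof, $P=F\otimes G$ is the response distribution at $\eta=0$, although the data may have $\eta>0$. The model at $\eta=0$ also satisfies A1–A3.

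Let $\xi=\sqrt N(P_N-P)$. For a vector $x$ indexed by all responses, let $x_0$ be its core marginal. For any core vector $f$, we have $\langle x,f\otimes G\rangle=\langle x_0,f\rangle$.

Let $\Pi$ be the orthogonal projection onto $A^\perp$. On full response vectors it acts on the core factor. Define
$$\phi=\Pi f_*,\qquad X_z=\langle\xi,\phi\otimes g_z\rangle,\qquad S=\sum_z\mu_z\max(-X_z,0).$$
The first two steps are deterministic.

**Step 1: a least squares problem.** Let $\mathcal C$ be the cone of nonnegative combinations of the $g_z$, and put
$$\Phi(w,g)=\|\Pi\xi-\Pi w\otimes G-\phi\otimes g\|^2 .$$
By Lemma 3, $\phi\neq0$, and for $w\in V$ the component of $\Pi w$ orthogonal to $\phi$ has norm at least $c\|w\|$. Thus $\Phi$ has a minimizer $(\hat w,\hat g)$ on $V\times\mathcal C$, with $\|\hat w\|+\|\hat g\|\le C\|\xi\|$.

Write $\hat g=\sum_z\hat\nu_zg_z$ with $\hat\nu_z\ge0$. The total mass $\tau=\sum_z\hat\nu_z=\langle\hat g,G\rangle$ is at most $\|\hat g\|$. Let
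$$\rho=\Pi\xi-\Pi\hat w\otimes G-\phi\otimes\hat g,\qquad\text{so that}\qquad\rho_0=\Pi\xi_0-\Pi\hat w-\tau\phi .$$
The optimality conditions give $\rho_0\perp L$ and $\langle\rho,\phi\otimes g_z\rangle\le0$ for every $z$.

Since $\hat g$ and $g_z$ have nonnegative entries, $\langle\hat g,g_z\rangle\ge0$. Also $\langle G,g_z\rangle=1$. Therefore
$$\langle\rho,\phi\otimes g_z\rangle=X_z-\langle\hat w,\phi\rangle-\|\phi\|^2\langle\hat g,g_z\rangle\le X_z+C\|\hat w\| .$$
Take the smaller of these two upper bounds and average over $z$. This gives
$$\sigma:=-\langle\rho_0,f_*\rangle=-\sum_z\mu_z\langle\rho,\phi\otimes g_z\rangle\ge\max\{0,\ S-C\|\hat w\|\}. \tag{8}$$

As $\rho_0\perp L$, its projection onto $L^*$ has norm $\sigma/\operatorname{dist}(f_*,L)$. The vector $\Pi\hat w+\tau\phi=\Pi\xi_0-\rho_0$ lies in $L^*$, so its norm is at most $\|\xi_0\|+C\sigma$. It follows that $\|\hat w\|\le C(\|\xi_0\|+\sigma)$. Substitution in (8) yields
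$$\sigma\ge cS-C\|\xi_0\| .$$

Since $\rho_0-\xi_0\in L^*$, equation (7) now gives
$$\langle\rho_0,v\rangle=b\sigma+\langle\xi_0,v'\rangle\ge c_1S-C_1\|\xi_0\|=:B \tag{9}$$
for constants $c_1,C_1>0$. Equation (7) also shows that $\Pi v\ne0$. If $B>0$, put $\hat\gamma=\langle\rho_0,v\rangle/\|\Pi v\|^2$. Then $0<\hat\gamma\le C\|\xi\|$ and
$$\Phi(\hat w,\hat g)-\Phi(\hat w+\hat\gamma v,\hat g)=\frac{\langle\rho_0,v\rangle^2}{\|\Pi v\|^2}\ge cB^2. \tag{10}$$

**Step 2: improving a fit.** Suppose that $\|\xi\|\le3\Lambda$ and $B>0$. Call a fit under $Q$ *competitive* if $\ell(\bar P)\ge\ell(P)-\Lambda$. We show that every competitive fit can be changed into a fit under $Q^+$, with one additional positive coefficient, such that
$$2\{\ell(P^+)-\ell(\bar P)\}\ge cB^2-1. \tag{11}$$

By (5), $\|\bar P-P\|_1=O^*(N^{-1/2})$. Under $Q$, every item parameter is attained at an ordinary profile. Lemma 1 therefore puts all the fitted parameters within $O^*(N^{-1/2})$ of those of $P$.

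Let $\bar f_a$ and $\bar g_z$ be the fitted conditional distributions. Set
$$H_a=\sqrt N\Big(\sum_z\bar p_{a,z}\bar g_z-\pi_aG\Big),\qquad\nu_z=\sqrt N\,\bar p_{*,z},\qquad g=\sum_z\nu_zg_z\in\mathcal C .$$
All these quantities are $O^*(1)$. Expanding $\bar P=\sum_a\bar f_a\otimes(\pi_aG+H_a/\sqrt N)$ gives
$$h=\sqrt N(\bar P-P)=\sum_{a\ne*}f_a\otimes H_a+f_*\otimes g+w\otimes G+O^*(N^{-1/2}). \tag{12}$$
Here the coordinates of $w\in V$ in the derivative basis are $\sqrt N$ times the errors in the core item parameters.

Put
$$y=(\hat w+\hat\gamma v-w)\otimes G+f_*\otimes(\hat g-g).$$
Expand the core factors of $y-\Pi y$ in the basis of $A$, and expand $G,\hat g,g$ using $\mu,\hat\nu,\nu$. This gives
$$y-\Pi y=\sum_{a\ne*}\sum_zd_{a,z}\,f_a\otimes g_z,\qquad d_{a,z}=O^*(1).$$
The entries of $\Pi y$ sum to zero because $F\in A$. The entries of each derivative vector also sum to zero. Hence $\sum_{a,z}d_{a,z}=\sum_z(\hat\nu_z-\nu_z)$.

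Define the new fit as follows.

- Keep the fitted item parameters of the remainder.
- Give the core items their true parameters plus $N^{-1/2}$ times the coordinates of $\hat w$. Then add $N^{-1/2}\hat\gamma\,\alpha_1\alpha_3$ to the success probability of $j^*$.
- Set $p^+_{*,z}=\hat\nu_z/\sqrt N$, and $p^+_{a,z}=\bar p_{a,z}-d_{a,z}/\sqrt N$ for $a\ne*$.

The new proportions sum to one, and they are nonnegative by A3. The item parameters satisfy (1) under $Q^+$. The only additional log-linear coefficient is $\beta_{j^*,\{1,3\}}>0$.

Expansion (12), with $\hat w+\hat\gamma v$ in place of $w$, also applies to the new fit. Since $\bar g_z=g_z+O^*(N^{-1/2})$, it gives
$$h^+=h+\Pi y+O^*(N^{-1/2}).$$
The components of $h^+$ and $h$ in the kernel of $\Pi$ therefore agree up to this error. Their images under $\Pi$ are, up to the same error, $\Pi(\hat w+\hat\gamma v)\otimes G+\phi\otimes\hat g$ and $\Pi w\otimes G+\phi\otimes g$. By (6),
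$$2\{\ell(P^+)-\ell(\bar P)\}=\Phi(w,g)-\Phi(\hat w+\hat\gamma v,\hat g)+O^*(N^{-1/2}).$$
As $\Phi(w,g)\ge\Phi(\hat w,\hat g)$, inequality (10) proves (11).

**Step 3: the size of $S$.** Split a response vector as $(r_0,r_1)$, for the core and the remainder. The entries of $\phi$ sum to zero, so $X_z$ is $N^{-1/2}$ times the sum over subjects of
$$T_z(r)=\frac{\phi(r_0)}{F(r_0)}\cdot\frac{g_z(r_1)}{G(r_1)} .$$
The data have distribution $\{(1-\eta)F+\eta f_*\}\otimes G$, under which the two factors are independent. The first has mean $\eta\|\phi\|^2$ and variance at least $(1-\eta)\|\phi\|^2$. The second has mean one and second moment $\|g_z\|^2\ge1$. Thus
$$EX_z=\sqrt N\eta\|\phi\|^2,\qquad s_z^2:=\operatorname{Var}X_z\ge c\|g_z\|^2 .$$

Since $|T_z|\le C\Lambda$, the fourth central moment of $X_z$ is at most $3s_z^4+C\Lambda^2s_z^2/N\le4s_z^4$. Hölder's inequality gives $E|X_z-EX_z|\ge s_z/2$. The negative part of a centered variable has half its absolute mean. Consequently,
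$$ES\ge c\sqrt D-C\sqrt N\eta .$$

Moreover,
$$\sum_z\mu_z|T_z(r)|=|\phi(r_0)|/F(r_0)\le C .$$
Changing one subject therefore changes $S$ by at most $C/\sqrt N$. The Efron–Stein inequality gives $\operatorname{Var}S\le C$. Direct calculation of multinomial moments also gives
$$\|E\xi\|=\|E\xi_0\|\le C\sqrt N\eta,\qquad E\|\xi_0-E\xi_0\|^2\le C,\qquad E\|\xi-E\xi\|^2\le\Lambda .$$

Take the constant in $N\eta^2\le cD$ small enough, and recall that $D\le\Lambda$. Chebyshev's inequality and (9) show that, with probability at least $1-C/D$,
$$\|\xi\|\le2\Lambda,\qquad B\ge c\sqrt D. \tag{13}$$

**Step 4: conclusion.** We may assume that $D$ exceeds a large constant, since otherwise the probability bound can be made vacuous. On (13), the gain in (11) is at least $cD$ for some $c\le1$.

The parameters of $P$ form a fit under $Q$. Hence fits approaching $\mathcal L(Q)$ are competitive, which proves (a).

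If $c_N<cD$, then $c_NM(\Theta)\le2^{K-3}J2^K\le\Lambda/8$. Fits approaching $\mathrm{IC}(Q)$ are therefore competitive too. This gives
$$\mathrm{IC}(Q^+)\le\mathrm{IC}(Q)-cD+c_N<\mathrm{IC}(Q).$$
Since IC is invariant under column permutations, (b) follows.

For a bootstrap resample, define $\tilde\xi$ and $\tilde S$ in the same way, still centering at $P$. Given the original data, $\tilde\xi$ has mean $\xi$. As $S$ is a convex function of $\xi$, the conditional mean of $\tilde S$ is at least $S$. The three variance bounds of Step 3 hold for any sampling distribution, and so hold conditionally. Thus $\|\tilde\xi\|\le3\Lambda$ and $\tilde B\ge c\sqrt D$ with overall probability at least $1-C/D$. Steps 1 and 2 apply unchanged. ∎

### A.4 Proof of Theorem 2

Here $P$ is the true response distribution. The assumptions imply $N\ge\Lambda^C$. Since $E\|\xi\|^2<2^J$, we have $\|\xi\|\le\Lambda$ with probability at least $1-1/\Lambda$. We work on that event.

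**Step 1: the largest possible gain.** We show that, outside a further event of probability at most $1/\Lambda$, every fit satisfies
$$2\{\ell(\bar P)-\ell(P)\}\le C_2J2^K\log\Lambda, \tag{14}$$
where $C_2$ is absolute. If the left side is nonnegative, (5) gives $h=O^*(1)$. For $h\neq0$, equation (6) then bounds the left side by $\langle\xi,h/\|h\|\rangle^2+1$.

We use Warren's (1968) theorem in the following form (Goldberg and Jerrum, 1995). If $t\ge n$, then $t$ real polynomials of degree at most $d$ in $n$ variables attain at most $(8edt/n)^n$ sign vectors in $\{-1,0,1\}^t$.

Consider all unit vectors $y=s(\bar P-P)$ with $s\in\mathbb R$. Each entry $y(r)$ lies in $[-1,1]$. It is a polynomial of degree at most $J+2$ in the $n=(J+1)2^K+1$ variables $(\bar\Theta,\bar p,s)$. Apply Warren's theorem to
$$y(r)-i\Lambda^{-3},\qquad r\in\{0,1\}^J,\quad i\in\mathbb Z,\quad|i|\le\lceil\Lambda^3\rceil .$$
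There are at most $\Lambda^{Cn}$ sign vectors. Two unit vectors with the same signs differ by at most $\Lambda^{-3}$ in each entry, and so by at most $\Lambda^{-2}$ in norm. Choose one representative for each sign vector attained by a unit vector.

For each representative, $\langle\xi,y\rangle$ is a normalized sum of independent centered variables with variance one, bounded by $\sqrt\Lambda$. Bernstein's inequality gives
$$\Pr(|\langle\xi,y\rangle|>x)\le2e^{-x^2/4}\qquad\text{if }x\sqrt\Lambda\le3\sqrt N .$$
A union bound, with $x^2$ a large multiple of $n\log\Lambda$, proves (14).

**Step 2: separation from sparse fits.** We claim that, for an absolute constant $C_3$,
$$M(\bar\Theta)\le J\ \text{ and }\ \|\bar P-P\|_1\le\Lambda^{-C_3}\quad\Longrightarrow\quad\bar Q\sim Q. \tag{15}$$
We will use that the profiles $\mathbf 1$ and $\mathbf 1-e_k$ are all ordinary.

First, no fitted item is constant. If item $j$ were constant, the ratio $E(R_j\Psi_\alpha)/E\Psi_\alpha$, formed with anchors other than $j$, would not depend on $\alpha$ under $\bar P$. Under $P$, by (4), it differs by at least $\delta$ between $\mathbf 1$ and $\mathbf 1-e_k$ for $k\in q_j$. Its denominators there are at least $1/\Lambda$, so this is impossible for large $C_3$. Every fitted item therefore has exactly one nonzero coefficient besides its intercept, and is a DINA item.

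Next, choose one anchor per attribute to form $\Psi_\alpha$, and use the other anchors to form $\Psi'_\alpha$. Consider the matrix $E(\Psi_\alpha\Psi'_{\alpha'})$ indexed by ordinary profiles. Under $P$ it is diagonal, with diagonal entries at least $1/\Lambda$. For large $C_3$ it remains nonsingular under $\bar P$, and so has rank $\frac78 2^K$. Rank arguments of this kind are used by Gu (2025).

Under $\bar P$, conditional independence bounds this rank by the number of ideal response patterns $(1\{\alpha\succeq\bar q_{x_k}\})_{k\le K}$ of the chosen anchors. There are two ways for their fitted rows to fail to be a permutation matrix:

- If one of them requires at least two attributes, there are at most $2^{K-1}+2^{K-2}=\frac342^K$ patterns.
- If two of them require the same single attribute, there are at most $2^{K-1}$ patterns.

Both contradict the rank. This holds for every choice of anchors, so the two anchors of each attribute have the same fitted row. After a column permutation, $\bar Q$ and $Q$ share their anchor rows.

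For large $C_3$, Lemma 1 now gives $|\bar\theta_{j,\alpha}-\theta_{j,\alpha}|\le\delta/8$ at all ordinary profiles. Thus $\bar\theta_{j,\mathbf 1}-\bar\theta_{j,\mathbf 1-e_k}$ is at least $3\delta/4$ for $k\in q_j$, and at most $\delta/4$ otherwise. For a DINA item, this difference has one common positive value on $\bar q_j$ and is zero elsewhere. Since $q_j\neq\mathbf 0$, it follows that $\bar q_j=q_j$. This proves (15).

**Step 3: conclusion.** The true parameters have criterion value $-2\ell(P)+c_NJ$. By (14), any fit with $M(\bar\Theta)>J$ exceeds this value by at least
$$c_N-C_2J2^K\log\Lambda .$$
By (5) and (15), any fit with $M(\bar\Theta)\le J$ and $\bar Q\not\sim Q$ exceeds it by at least
$$\tfrac12N\Lambda^{-2C_3}-3\Lambda^2-Jc_N .$$
Both amounts are positive when the constant in the theorem is large enough. ∎

### A.5 Proof of Corollary 1

For the lower bounds, let $c$ be the constant of Theorem 1 and take $N=\lfloor e^{cD/2}\rfloor$. Take $\eta=N^{-1/2}$, or $\eta=0$ for the last assertion of the corollary.

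In both cases of the corollary, $J=O(K\log K)$ while $D$ grows exponentially. For large $K$ we therefore have $N\ge5^{CJ}$, $\eta\le\eta_0$, $N\eta^2\le cD$ and $\log N<cD$. By Theorem 1(b), BIC fails with probability at least $1-C/D>1/2$. The values of $D$ in Example 1 give the stated lower bounds.

For the upper bounds, suppose that $\log N\ge C'J^22^K$ with $C'$ large enough. Then $c_N=\log N$ satisfies both inequalities of Theorem 2. Hence BIC succeeds with probability at least $1-2\cdot5^{-J}$ for every $\eta\in[0,\eta_0]$. ∎
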